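# Minimizing Uncertainty Costs Food Only When the Source Is Slow in a High-Dimensional Foraging Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Must an organism that forages optimally also be optimally informed? Agarwala, Chiel and Thomas tested this "strong hypothesis" by comparing three strategies for a creature that senses its distance to a food source wandering on a ring. We optimize over all strategies in the same model on a product of $n$ rings of fixed size, as $n\to\infty$. The source steps with a fixed probability $\mu$. The creature observes one exact distance per step, and its movement, memory and computation are unrestricted. Put $u_*=2\mu/(1+2\mu)$. We prove the following.

1. The least attainable entropy of the source's location is $n^{u_*+o(1)}$. Suppose food extends to distances of order $n^\rho$, and $u_*\le u\le\rho<1$ with $\rho>u_*$. Among creatures with entropy at most $n^{u+o(1)}$, the best limiting fraction of the peak food yield is exactly $1-(2\mu/u)\max\{0,1-u-\rho\}$. If $\rho<u_*$, every creature's yield tends to zero.
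2. Suppose food falls linearly with distance, and mean distance and entropy are optimized up to factors $n^{o(1)}$. Then the strong hypothesis is true for $\mu\ge1/2$ and false for $\mu<1/2$.
3. With linear food, if information is instead measured about the source's whole trajectory, the hypothesis is false for every $\mu$.

In this limit, therefore, *information and utility obey an exact tradeoff, which has a phase transition in the mobility of the source*.

## 1 Introduction

### 1.1 Information optimality and the strong hypothesis

Efficient use of information has been proposed as a general principle of biological organization [2], and as a rule for search [3]. Agarwala, Chiel and Thomas [1] isolated a testable form of this idea, which they called the strong hypothesis. For a forager it reads as follows.

**Hypothesis 1.1.** *Every strategy that is optimal for food is also optimal for information.*

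They refuted it on a ring, where a creature at the best feeding site cannot tell which way the source has stepped. Their information maximizer beat their other two strategies only for the most mobile sources they considered. They found no simple tradeoff between information and food, and asked for a globally optimal strategy.

On a ring, a creature can know the source's position at all times by standing one step aside. A world with many degrees of freedom is a harder test, because a single scalar observation per step no longer keeps up with the source. Information is then scarce, and one can ask how much food each level of knowledge costs. This paper computes that cost.

### 1.2 Earlier work on the perception-action loop

Later comparisons of information-seeking and optimal search have been largely computational, for both fixed [4] and moving [5] sources. Tradeoffs between information and performance have been derived for gradient navigation [6]. Tracking transitions have been studied for a diffusing target watched by a sensor array [7]. With rings of two sites, our world is the dynamic OneMax problem, on which particular evolutionary algorithms have been analyzed [8, 9]. The closest mathematical work concerns coin weighing, and is discussed in Section 3.3. We know of no earlier determination of the tradeoff considered here.

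### 1.3 The Distance-Certain Model in $n$ dimensions

Appendix A summarizes the notation. Fix $N\ge2$ and a mobility $0<x\le1/2$, and write $\mu=2x$. The world is $\mathbb Z_N^n$, and we call its coordinates *rings*. For $b\in\mathbb Z_N$ let $|b|$ be the distance from $b$ to $0$ around the ring, and set
$$d(y,z)=\sum_{j=1}^n|y_j-z_j|.$$
One may think of $n$ traits that a creature must match to a drifting environment while sensing only the total mismatch.

The source starts at a uniform point $S_0$. At each time $t\ge1$ it rests with probability $1-\mu$. Otherwise it moves one step in a uniformly chosen ring and direction.

The creature chooses any location $C_t$ as a function of its history $\mathcal H_{t-1}$, and then observes $D_t=d(C_t,S_t)$. The history $\mathcal H_t$ consists of $D_1,\dots,D_t$ and a private random seed independent of the source. For $n=1$ this is the Distance-Certain Model of [1].

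We consider two kinds of food distribution.

- **Food of limited range.** The creature receives $\lambda(D_t/n^\rho)$, where $0<\rho<1$. The function $\lambda:[0,\infty)\to[0,1]$ is fixed and nonincreasing, and tends to $1$ at $0$ and to $0$ at infinity. An example is $\lambda(y)=e^{-y}$.
- **Linear food.** The shortfall from the peak yield is proportional to $D_t$.

### 1.4 Strategies

Write $\langle a_t\rangle=\limsup_{T\to\infty}T^{-1}\sum_{t\le T}a_t$. Logarithms are natural and $H$ denotes entropy. A strategy has a food yield, a mean distance and an uncertainty,
$$F=\big\langle \mathbb E\,\lambda(D_t/n^\rho)\big\rangle,\qquad \Delta=\langle \mathbb E D_t\rangle,\qquad U=\big\langle H(S_t\mid\mathcal H_{t-1})\big\rangle .$$
The uncertainty $U$ is the main information measure of [1].

A *creature* is a sequence of strategies, one for each $n$. All limits are taken as $n\to\infty$ with the other parameters fixed, after the time average. A creature is *information optimal* if it minimizes $U$ up to a factor $n^{o(1)}$, and *distance optimal* if it minimizes $\Delta$ up to such a factor.

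## 2 Results

### 2.1 The tradeoff between uncertainty and food

Write $y_+=\max\{y,0\}$, and define
$$u_*=\frac{2\mu}{1+2\mu},\qquad \Phi(v)=1-\frac{2\mu}{v}\,(1-v-\rho)_+ .$$

**Theorem 2.1.** *Fix $N\ge2$, $0<\mu\le1$, and food of limited range with exponent $0<\rho<1$.*

*(a) Every creature has $U\ge n^{u_*-o(1)}$, and some creature has $U=n^{u_*+o(1)}$.*

*(b) If $\rho<u_*$, every creature has $F\to0$.*

*(c) Let $\rho>u_*$ and $u\ge u_*$. Every creature with $U\le n^{u+o(1)}$ satisfies*
$$F\le\Phi(\min\{u,\rho\})+o(1),$$
*and some such creature attains equality.*

The impossibility statements are proved in Appendix C, and the creatures are constructed in Appendix D. All impossibility statements in this paper also hold along subsequences of $n$, with the same proofs.

Since $U\le n\log N$, taking $u=1$ imposes no constraint. For $\rho>u_*$, the best limiting yield of any creature, and that of an information optimal creature, are therefore
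$$F_{\rm best}=\min\Big\{1,\;1+4\mu-\frac{2\mu}{\rho}\Big\},\qquad F_{\rm info}=\min\{1,\;(1+2\mu)\rho\}.$$
These differ exactly when $u_*<\rho<1-u_*$. That interval is nonempty exactly when $\mu<1/2$.

| Range exponent | $F_{\rm best}$ | $F_{\rm info}$ |
|---|---|---|
| $\rho<u_*$ | $0$ | $0$ |
| $u_*<\rho<1/2$ | $1+4\mu-2\mu/\rho$ | $(1+2\mu)\rho$ |
| $1/2\le\rho<1-u_*$ | $1$ | $(1+2\mu)\rho$ |
| $1-u_*\le\rho<1$ | $1$ | $1$ |

*Table 2.1. Limiting yields for a slow source, $\mu<1/2$. For $\mu\ge1/2$, both yields jump from $0$ to $1$ at $\rho=u_*$.*

The loss can be arbitrarily severe. For $\mu<1/4$ and $\rho=4\mu/(1+4\mu)$, the best creature collects more than half of the peak yield, while an information optimal creature collects less than $4\mu$.

### 2.2 A phase transition in the strong hypothesis

**Theorem 2.2.** *Let $\alpha,u\in[0,1]$ and $w=\min\{\alpha,u\}$. There is a creature with $\Delta\le n^{\alpha+o(1)}$ and $U\le n^{u+o(1)}$ if and only if*
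$$w\ge u_*\qquad\text{and}\qquad \alpha+w\ge1 .$$

**Corollary 2.3.** *The least mean distance is $n^{\alpha_*+o(1)}$, where $\alpha_*=\max\{1/2,u_*\}$.*

*(a) If $\mu\ge1/2$, every distance optimal creature is information optimal.*

*(b) If $\mu<1/2$, none is. Every distance optimal creature has $U=n^{1/2+o(1)}$, and every information optimal creature has $\Delta\ge n^{1/(1+2\mu)-o(1)}$.*

For linear food, and in this sense of optimality, Hypothesis 1.1 thus holds if and only if $x\ge1/4$. Below that mobility the efficient creatures lie on the curve $U\Delta=n^{1+o(1)}$. The proofs are in Appendix E.

### 2.3 Information about the trajectory

A second measure considered in [1] is information about the whole sequence of source locations. The observations are determined by that sequence and the seed, so this information accrues at the rate
$$R=\big\langle H(D_t\mid\mathcal H_{t-1})\big\rangle .$$
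On the ring, one strategy is optimal for both $U$ and $R$. In high dimension the two measures give different verdicts on Hypothesis 1.1.

**Theorem 2.4.** *Let $\beta=\min\{\mu,1/2\}$ and $0\le\alpha\le1$. Every creature with $\Delta\le n^{\alpha+o(1)}$ has $R\le(\alpha\beta+o(1))\log n$. The creature that chooses its locations independently and uniformly has $R=(\beta+o(1))\log n$.*

The largest rate is therefore $(\beta+o(1))\log n$, and attaining it forces $\Delta=n^{1-o(1)}$. A distance optimal creature obtains asymptotically at most a fraction $\alpha_*\le2/3$ of it. The proof is in Appendix F.

### 2.4 The information budget

Here is an informal explanation of Theorem 2.1. Consider a creature whose knowledge lags about $n^v$ steps behind the source.

- To keep the lag from growing, it must learn which $\mu n^v$ rings move during each $n^v$ steps. This requires $\mu(1-v)\log n$ nats per step.
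- A distance is a sum of about $n^v$ unknown bounded terms. However the creature adapts, it can on average predict that sum to within about $n^{v/2}$. An observation thus supplies at most $(v/2)\log n$ nats.
- Successive feeding locations differ in at most about $n^\rho$ rings. Each move of the source can be described by saying which of these changes first exposed it. All the observations made while feeding therefore supply at most $\mu\rho\log n$ nats per step.

If the creature is away from the food for a fraction $\eta$ of the time, then
$$\mu(1-v)\le \frac v2\qquad\text{and}\qquad \mu(1-v)\le\frac{\eta v}2+\mu\rho .$$
The first inequality says that $v\ge u_*$, and the second that $1-\eta\le\Phi(v)$. Tolerating more uncertainty helps twice: less information is needed, and each observation carries more.

### 2.5 The optimal creature

The creature that attains these bounds keeps a *home*, which is its estimate of the source's location. It alternates *feeding* steps near home with *scouting* steps that may go far away. It finds the wrong coordinates of its home by repeatedly subdividing groups of suspect rings.

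Coarse searches displace many rings and learn little at feeding distance. Fine searches displace few rings and learn much more. The creature therefore runs searches at all scales simultaneously, on different sets of rings, and decodes them jointly from the same observations. Scouting supplies the coarse information that feeding cannot.

## 3 Discussion and Conclusions

### 3.1 Summary & Conclusions

In high dimension the conflict found in [1] takes an exact form. For a fast source, the binding constraint is how much a distance can reveal. It limits knowledge and proximity alike, so the two goals agree. For a slow source, the number of rings that can be examined without leaving the food also matters, and knowledge then has a price. Any claim that good behavior requires optimal information must specify both the environment and the information measure.

### 3.2 Limitations of the Model

The results are asymptotic, and do not identify the optimal strategy on a single ring. Uncertainty and mean distance are determined only up to factors $n^{o(1)}$. The boundary case $\rho=u_*$ is not treated. Our creature decodes by exhaustive search.

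Information optimality here refers to the long run. The impossibility results apply to the one-step Infomax and Max-Likelihood rules of [1], but we do not determine how close those rules come to the bounds.

### 3.3 Relation to Coin Weighing

For $N=2$ and a motionless source, locating the source is the coin weighing problem studied by Erdős and Rényi [10]. With $k=n^v$ counterfeit coins, $(2+o(1))k\log(n/k)/\log k$ nonadaptive weighings are necessary [11] and sufficient with high probability [12, 13]. Equating this number to $k/\mu$ suggests the exponent $u_*$. That lower bound does not apply to an adaptive creature; see [15] for the distinction. We use instead an entropy bound on the variation of posterior distributions, known from repeated games [16].

The construction borrows random designs from [10], parallel subdivision from Bshouty [14] and Martinsson [15], and joint decoding from multiple-access channels [17]. Martinsson also determines, up to constant factors, the static cost of limiting the number of coins on the scale. For a moving source such constant factors determine the exponents and the food fraction, so they must be found exactly.

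### 3.4 Future Directions

- How does the tradeoff change when distance is inferred from noisy molecule counts?
- Can it be attained with computation polynomial in $n$?
- Is the one-step Infomax rule information optimal in high dimension?

## Appendix A. Summary of Notation

| Symbol | Meaning |
|---|---|
| $N,\ n$ | Sites per ring; number of rings |
| $\mu=2x$ | Probability that the source moves |
| $S_t,\ C_t,\ D_t$ | Source location; creature location; their distance |
| $n^\rho$ | Range of the food |
| $F,\ \Delta$ | Food yield; mean distance |
| $U,\ R$ | Uncertainty; trajectory information rate |
| $u_*$ | $2\mu/(1+2\mu)$, the solution of $\mu(1-v)=v/2$ |

## Appendix B. Elementary Tools

**Moves.** Put $\xi_i=\varnothing$ if the source rests at time $i$, and $\xi_i=(j,b,b')$ if it moves from $b$ to $b'$ in ring $j$. There are at most $2nN+1$ possible values. Define $g(c,\varnothing)=0$ and $g(c,(j,b,b'))=|c_j-b'|-|c_j-b|$. Then $g\in\{-1,0,1\}$, and by telescoping,
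$$d(c,S_t)=d(c,S_0)+\sum_{i\le t}g(c,\xi_i).\tag{B.1}$$

**Distance bounds uncertainty.** Let the point $z$ be determined by $\mathcal H_{t-1}$. Describing $S_t$ by its distance from $z$ and a shortest path gives
$$H(S_t\mid\mathcal H_{t-1})\le\log(nN+1)+\log(2n)\,\mathbb E\,d(z,S_t).\tag{B.2}$$
Taking $z=C_t$ shows that $U=O((1+\Delta)\log n)$.

**Anticoncentration.** We use the Kolmogorov–Rogozin inequality [18]. Suppose $X_1,\dots,X_k$ are independent integer random variables, none of which takes any single value with probability greater than $1-p$. Then
$$\max_z\mathbb P(X_1+\dots+X_k=z)\le\kappa\,(pk)^{-1/2},\tag{B.3}$$
where $\kappa$ is an absolute constant.

## Appendix C. Bounds for All Strategies

Fix $v,r>0$ and consider a window of $s=\lceil n^v\rceil$ steps following a time $t_0$. Condition on $\mathcal H_{t_0}$ and $S_{t_0}$, and translate so that $t_0=0$ and $S_0=0$. The source is then a fresh random walk, and $C_t$ is a deterministic function of $D_1,\dots,D_{t-1}$. All estimates below are uniform in the strategy, the window and the conditioning.

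Call a time $t$ *near* if $D_t\le n^r$, and *far* otherwise. Let $a_\tau$ be the number of far times in $[1,\tau]$, and put
$$\psi(\tau,a)=\min\Big\{\frac{v\tau}2,\ \frac{va}2+\mu r\tau\Big\}.$$

### C.1 Distances are predictable

Let $\hat D_t$ be the integer part of $\mathbb E[D_t\mid D_1,\dots,D_{t-1}]$.

**Lemma C.1.** $\displaystyle\sum_{t\le s}\mathbb E|D_t-\hat D_t|\le s+s\sqrt{2s\log(2nN+1)}$.

*Proof.* Let $\pi_{i,t}$ be the law of $\xi_i$ given $D_1,\dots,D_t$. Take conditional expectations of (B.1), with $c=C_t$, after and before the observation $D_t$. Since $|g|\le1$,
$$|D_t-\hat D_t|\le1+\sum_{i\le s}\|\pi_{i,t}-\pi_{i,t-1}\|_1 .$$
Pinsker's inequality bounds $\mathbb E\|\pi_{i,t}-\pi_{i,t-1}\|_1^2$ by $2I(\xi_i;D_t\mid D_1,\dots,D_{t-1})$. For fixed $i$, these mutual informations sum to at most $H(\xi_i)\le\log(2nN+1)$. The Cauchy–Schwarz inequality now gives
$$\sum_{t\le s}\mathbb E\|\pi_{i,t}-\pi_{i,t-1}\|_1\le\sqrt{2s\log(2nN+1)} .$$
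Sum over $i$. ∎

Let $\mathcal E$ be the event that both of the following hold:

- $\sum_{t\le s}|D_t-\hat D_t|\le s^{3/2}\log n$;
- for every $t\le s$, the number of moves up to time $t$ is within $s^{2/3}$ of $\mu t$.

By Markov's inequality and Kolmogorov's maximal inequality, $\mathbb P(\mathcal E)=1-o(1)$.

### C.2 Counting histories

**Lemma C.2.** *For $0\le a\le\tau\le s$, at most $n^{\psi(\tau,a)+o(s)}$ records $(D_1,\dots,D_\tau)$ with $a_\tau=a$ occur on $\mathcal E$.*

*Proof.* Put $\sigma=s^{1/2}\log n$. For $k\le s$, the number of integer sequences of length $k$ whose absolute values sum to at most $s\sigma$ is at most
$$e^s\Big(\sum_{z\in\mathbb Z}e^{-|z|/\sigma}\Big)^k\le e^s(3\sigma)^k=n^{vk/2+o(s)}.\tag{C.1}$$
The residuals $D_t-\hat D_t$ determine the record recursively. Taking $k=\tau$ gives the first bound in $\psi$.

For the second bound, list the near times up to $\tau$ as $t_1<t_2<\cdots$. Use the conventions $t_0=0$, $C_0=0$ and $D_0=0$. Let $J_i$ be the set of rings in which $C_{t_i}$ and $C_{t_{i-1}}$ differ. The triangle inequality gives $|J_i|\le2n^r+t_i-t_{i-1}$, so
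$$\sum_i|J_i|\le Q:=\lceil3sn^r\rceil .$$
We also have the identity
$$D_{t_i}=D_{t_{i-1}}+\sum_{t_{i-1}<t\le t_i}g(C_{t_{i-1}},\xi_t)+\sum_{j\in J_i}\big(|C_{t_i,j}-S_{t_i,j}|-|C_{t_{i-1},j}-S_{t_i,j}|\big).\tag{C.2}$$

Form a word over $\mathbb Z_N$ with one letter for each pair $(i,j)$ with $j\in J_i$, in lexicographic order. The letter is $S_{t_i,j}-S_{t_{i'},j}$, where $i'<i$ is the last index with $j\in J_{i'}$, or $i'=0$ if there is none. Pad the word with zeros to length $Q$.

Distinct nonzero letters require distinct moves of the source. On $\mathcal E$ there are therefore at most $k=\mu\tau+s^{2/3}$ nonzero letters. The number of such words is at most
$$n^{rk}(1+Nn^{-r})^Q=n^{\mu r\tau+o(s)}.$$

Now specify the following data:

- the word just constructed;
- the set of near times, in at most $2^s$ ways;
- the values of $g$ appearing in (C.2), in at most $3^s$ ways;
- the residuals at the $a$ far times, counted by (C.1).

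These data determine the record in chronological order. The record so far gives $C_t$ and $\hat D_t$. At a far time, add the residual to $\hat D_t$. At a near time, compute $J_i$, read the next $|J_i|$ letters to obtain $S_{t_i,j}$ for $j\in J_i$, and apply (C.2). Multiplying the four counts gives $n^{va/2+\mu r\tau+o(s)}$. ∎

### C.3 The budget

**Lemma C.3.** *Let $v<1$ and $\varepsilon>0$. For each $\tau\le s$, let $\mathcal L_\tau$ be a list of at most $e^s$ locations, determined by $D_1,\dots,D_{\tau-1}$. With probability $1-o(1)$, every $\tau\le s$ with $S_\tau\in\mathcal L_\tau$ satisfies*
$$\mu(1-v)\tau\le\psi(\tau,a_\tau)+\varepsilon s.\tag{C.3}$$

*Proof.* The expected number of moves in rings that have already moved during the window is at most $s^2/n=o(s)$. So with probability $1-o(1)$, the event $\mathcal E$ holds and every $S_\tau$ has at least $\mu\tau-o(s)$ nonzero coordinates. Restrict to this event.

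If a point $y$ has $k$ nonzero coordinates, then $\mathbb P(S_\tau=y)\le(s/n)^k$, because those $k$ rings must be chosen at distinct times.

Fix a pair $(\tau,a)$ violating (C.3). By Lemma C.2, the lists that can occur with $a_\tau=a$ contain at most $e^sn^{\psi(\tau,a)+o(s)}$ points in all. The probability that $a_\tau=a$ and $S_\tau\in\mathcal L_\tau$ on our event is thus at most
$$e^s\,n^{\psi(\tau,a)-\mu(1-v)\tau+o(s)}\le n^{-\varepsilon s/2}$$
for large $n$. Sum over the at most $(s+1)^2$ pairs. ∎

### C.4 The impossibility statements of Theorem 2.1

We apply Lemma C.3 to two kinds of list.

The *belief list* at time $t$ consists of the points $y$ with $\mathbb P(S_t=y\mid\mathcal H_{t-1})\ge e^{-s}$. This refers to the creature's own posterior, without conditioning on $S_{t_0}$. By Markov's inequality, the unconditional probability that this list misses $S_t$ is at most $H(S_t\mid\mathcal H_{t-1})/s$.

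The *ball list* consists of the points within distance $n^r$ of $C_t$. It contains $S_t$ at every near time. When $r<v$ and $n$ is large, its size is at most $(2n+1)^{n^r}\le e^s$.

If $r>\rho$, a far time yields food at most $\lambda(n^{r-\rho})=o(1)$. To bound $F$, it then suffices to bound the expected fraction of near times, averaged over windows.

*(a)* Let $v<u_*$, so that $\gamma=\mu(1-v)-v/2>0$. For $\varepsilon<\gamma$, inequality (C.3) fails at $\tau=s$. The belief list at the end of a window therefore contains the source with probability $o(1)$. Hence $U\ge(1-o(1))n^v$. Let $v\uparrow u_*$.

*(b)* Take $\rho<r<v<u_*$ and use ball lists. With probability $1-o(1)$, all near times satisfy $\tau\le\varepsilon s/\gamma$. Hence $F\le\varepsilon/\gamma+o(1)$ for every $\varepsilon>0$.

*(c)* For $u_*<v<1$, the number $\varphi=1-(2\mu/v)(1-v-r)_+$ is positive. Inequality (C.3) implies
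$$\tau-a_\tau\le\varphi\tau+2\varepsilon s/v\le(\varphi+2\varepsilon/v)s .\tag{C.4}$$

First take $\rho<r<v<1$. Use ball lists, and apply (C.4) at the last near time of the window, if there is one. This gives $F\le\varphi+2\varepsilon/v+o(1)$. Letting $v,r\downarrow\rho$ and $\varepsilon\downarrow0$ gives $F\le\Phi(\rho)+o(1)$.

If $u<\rho$, take instead $u<v<1$ and $r>\rho$, and use belief lists. Averaged over windows, the list at $\tau=s$ misses the source with probability at most $U/s=o(1)$. So (C.4) at $\tau=s$ again gives $F\le\varphi+2\varepsilon/v+o(1)$. Letting $v\downarrow u$, $r\downarrow\rho$ and $\varepsilon\downarrow0$ gives $F\le\Phi(u)+o(1)$. ∎

## Appendix D. Construction of the Optimal Creature

**Proposition D.1.** *Let $u_*<v\le r<1$, and let $\eta\in[0,1]$ satisfy $\eta v/2>\mu(1-v-r)$. There is a creature with $U\le n^{v+o(1)}$ such that $\mathbb ED_t\le n^{r+o(1)}$ uniformly on a deterministic set of times of density at least $1-\eta-o(1)$. If $\eta=0$, then also $\Delta\le n^{r+o(1)}$.*

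### D.1 Parameters

Put $\chi(y)=\frac12\min\{v,(y+v+r-1)_+\}$. We claim that
$$\eta v/2+(1-\eta)\chi(y)>\mu y\qquad(0\le y\le1-v).$$
For $y\ge1-r$, the left side is $v/2>\mu(1-v)$. If $v+r\le1$, the claim holds on $[0,1-v-r]$ by hypothesis. If $v+r>1$, it holds at $y=0$ because $\chi(0)>0$. Both sides are linear on the remaining interval, so the claim follows.

By uniform continuity there are an integer $L$ and a number $\nu>\mu$ such that, with $\delta=(1-v)/L$,
$$\eta v/2+(1-\eta)\chi((\ell-1)\delta)>\nu\ell\delta\qquad(1\le\ell\le L).\tag{D.1}$$
The case $\ell=L$ gives $v/2>\nu(1-v)$. Hence (D.1) also holds, with the same $\nu$, when $(L,\eta)$ is replaced by $(1,1)$. Fix constants $\theta_1$ and $\theta>0$ with
$$\mu/\nu<\theta_1<\theta^2<1 .$$

Divide the rings into $G=\lceil\log^3n\rceil$ fixed *territories*, with sizes differing by at most one. The creature keeps a home $h\in\mathbb Z_N^n$, initially arbitrary. A ring is *wrong* when the home and the source differ in it.

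### D.2 A round

A round has parameters $(K,L,\eta)$, where $K$ is an integer with $n^v\le K=O(n)$. Put
$$s=\lceil K/\nu\rceil,\qquad q=\lceil n^\delta\rceil,\qquad m=K/\log^2n .$$
The round consists of $G+L-1$ *epochs* of $s$ steps each. The $k$th territory is at *stage* $\ell$ during epoch $k+\ell-1$, for $1\le\ell\le L$. It is called *active* during those epochs, and it *enters* the round at the start of its stage 1. The home is constant during each epoch.

**Cells.** On entry, the rings of a territory are put in uniformly random order. Its level-$\ell$ *cells* are the consecutive blocks of $q^{L-\ell}$ rings, the last possibly shorter. These partitions are nested, and the level-$L$ cells are single rings.

At stage 1, all level-1 cells are active. There are at most $n^{v+\delta}+1\le2Kq$ of them. Each stage ends by flagging at most $K$ active cells, and their children are the active cells of the next stage. A territory thus never has more than $2Kq$ active cells.

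**Movement.** At each step $t$, each active cell $B$ independently receives a shift $b_{t,B}$. The shift is uniform on $\mathbb Z_N$ with probability $p$, and is zero otherwise. The location $C_t$ is $h$ with $b_{t,B}$ added in every ring of each $B$.

The first $\lceil\eta s\rceil$ steps of an epoch are *scouting* steps, and use $p=1$. The others are *feeding* steps, in which cells at stage $\ell$ use
$$p=p_\ell=\min\{1,\ n^{r-1+(\ell-1)\delta}\}.$$

**Signatures.** Count time from the start of the epoch, and let $e=S_0-h$. The *signature* of a cell $B$ is the function
$$f_B(b)=\sum_{j\in B}\big(|b-e_j|-|b|-|e_j|\big),\qquad b\in\mathbb Z_N .$$
Each summand lies in $[-N,0]$. It vanishes if $b=0$ or $e_j=0$, and equals $-2|e_j|$ at $b=e_j$. Hence $f_B\equiv0$ exactly when $B$ contains no wrong ring. If $B=\{j\}$, then $e_j$ is the unique minimizer of $f_B(b)+|b|$. By (B.1),
$$D_t=d(C_t,h)+d(h,S_0)+\sum_{B\text{ active}}f_B(b_{t,B})+\sum_{i\le t}g(C_t,\xi_i).\tag{D.2}$$
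Unless $\xi_i$ is a move in an active territory, $g(C_t,\xi_i)=g(h,\xi_i)$ for all $t$.

**Decoding.** An *explanation* of an epoch consists of:

1. for each active territory, signatures of its active cells that arise from some error vector with at most $K$ wrong rings in that territory;
2. a value of $d(h,S_0)$;
3. for each $i\le s$, either a constant in $\{-1,0,1\}$ standing for $g(C_t,\xi_i)$, or an explicit move $\xi_i$, with at most $m/4$ explicit moves in all.

At the end of the epoch, the creature picks any explanation that reproduces all $s$ observations through (D.2). It flags the cells to which this explanation gives nonzero signatures. For the territory at stage $L$, it reads off each $e_j$ from the signature of the flagged cell $\{j\}$, and adds it to $h_j$. If no explanation fits, it flags nothing.

**Lemma D.2.** *Condition on everything that precedes an epoch's shifts, and on the source's moves during the epoch. Suppose each active territory starts the epoch with at most $K$ wrong rings, and at most $m/4$ moves fall in active territories. Then for large $n$, with probability at least $1-e^{-K}$, the chosen explanation has fewer than $m$ incorrect signatures in each territory.*

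*Proof.* The hypotheses provide a true explanation, which does not depend on the shifts. Consider the explanations for which $\ell$ is the highest stage having at least $m$ incorrect signatures. We first count them.

Items 2 and 3 allow at most $(nN+1)4^s(2nN)^{m/4}=e^{O(K)}$ choices. At each stage up to $\ell$, the signatures are determined by a multiset of at most $K$ pairs (active cell, nonzero error). This allows at most
$$\binom{2KqN+K}{K}\le(3eqN)^K$$
choices. At each higher stage, fewer than $m$ signatures differ from the truth. This allows at most $(1+2Kq(NK+1)^N)^m=e^{o(K)}$ choices. The total is at most $n^{(\ell\delta+o(1))K}$.

Fix one such explanation, with signatures $f'_B$. At least $m/2$ of its incorrect stage-$\ell$ cells are untouched by the explicit moves of both this explanation and the true one. Condition on the shifts of all other cells. The difference between the two predictions of $D_t$ is then a constant plus
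$$\sum_B(f_B-f'_B)(b_{t,B}),$$
where the sum is over those untouched cells.

The summands are independent. Each is zero with probability at least $1/N$, and nonzero with probability at least $p/N$. By (B.3), the predictions agree with probability at most $\min\{1,O((pm)^{-1/2})\}$. Since $K\ge n^v$, this is at most $n^{-v/2+o(1)}$ at a scouting step, and at most $n^{-\chi((\ell-1)\delta)+o(1)}$ at a feeding step.

Shifts at different steps are independent. The explanation therefore fits the whole epoch with probability at most
$$n^{-(K/\nu)\,[\eta v/2+(1-\eta)\chi((\ell-1)\delta)-o(1)]}.$$
By (D.1), the union bound over these explanations and over $\ell$ is $n^{-\Omega(K)}\le e^{-K}$. ∎

### D.3 The schedule

The creature repeats the following cycle forever. Set
$$K_0=\lceil n/\theta\rceil,\qquad K_{i+1}=\max\{\lceil\theta K_i\rceil,\lceil n^v\rceil\}.$$
While $K_i>\lceil n^v\rceil$, round $i$ is a *recovery round*, with parameters $(K_i,1,1)$. These are followed by $n^3$ *regular rounds*, with parameters $(\lceil n^v\rceil,L,\eta)$. Recovery takes $O(nG)$ steps, which is a fraction $O(n^{-2})$ of the cycle.

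**Lemma D.3.** *For large $n$, whatever the state at the start of a cycle, with probability at least $1-n^{-2}$ we have $d(h,S_t)=O(Gn^v)$ throughout its regular rounds.*

*Proof.* We show by induction in time that each territory enters round $i$ with at most $\theta K_i$ wrong rings. This is automatic for $i=0$. Exclude the following failures, where $K$, $s$ and $m$ refer to the round in question.

1. More than $m/4$ moves fall in active territories during an epoch.
2. A territory receives more than $\theta_1K$ moves in the $(G+L)s$ steps after its entry.
3. A level-1 cell contains more than $\log n$ of the rings that were wrong on entry.
4. The conclusion of Lemma D.2 fails although its hypotheses hold.

The first two counts are binomial, with means $O(K/\log^3n)$ and at most $(\mu/\nu+o(1))K$. Chernoff's bound makes these failures superpolynomially unlikely.

The third failure is impossible in a recovery round, where cells are single rings. In a regular round, given the induction hypothesis, the random order makes its probability for one cell at most
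$$\big(q^{L-1}K/\lfloor n/G\rfloor\big)^{\log n}=\big(O(Gn^{-\delta})\big)^{\log n}.$$
The fourth has probability at most $e^{-K}$. A cycle offers only polynomially many opportunities for a first failure, so the total probability is at most $n^{-2}$.

Suppose no failure occurs. A territory that enters with at most $\theta K$ wrong rings starts each stage with at most $\theta K+Lm/4\le K$ of them. Lemma D.2 therefore applies.

Consider a ring $j$ in which the source does not move between two successive entries of its territory. Suppose $j$ was wrong on entry, and no cell containing it receives an incorrect signature. Then all those cells are flagged in turn, and $h_j$ is corrected. If $j$ was right on entry, it becomes wrong only if $\{j\}$ receives an incorrect signature.

Epoch lengths do not increase within a cycle, so successive entries are at most $(G+L)s$ steps apart. The number of wrong rings at the next entry is therefore at most
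$$\theta_1K_i+Lm\log n+m\le\theta^2K_i\le\theta K_{i+1}.$$
This completes the induction. From its entry in round $i$ until its next entry, or the end of the cycle, a territory has at most $3K_i$ wrong rings. Finally, $K_i=O(n^v)$ in the last recovery round and in all regular rounds. ∎

*Proof of Proposition D.1.* By Lemma D.3, $\mathbb E\,d(h,S_t)\le n^{v+o(1)}$ during regular rounds. Inequality (B.2) with $z=h$ bounds the entropy at those times by $n^{v+o(1)}$. At a feeding step of a regular round,
$$\mathbb E\,d(C_t,h)\le\sum_{\ell=1}^L N\cdot2Kq\cdot q^{L-\ell}p_\ell=O(n^r),$$
so $\mathbb ED_t\le n^{r+o(1)}$. These steps have density $1-\eta-o(1)$. If $\eta=0$, every step of a regular round is a feeding step. Recovery rounds contribute $O(n^{-1})$ to both $U$ and $\Delta$. ∎

### D.4 The attainability statements of Theorem 2.1

For (a), apply Proposition D.1 with $r=v$ and $\eta=1$, and let $v\downarrow u_*$.

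For (c), choose $u_*<v\le r<\rho$, with $v$ close to $\min\{u,\rho\}$ and $r$ close to $\rho$. Choose $\eta$ slightly above $(2\mu/v)(1-v-r)_+$, which is less than $1$. At the times supplied by Proposition D.1, $D_t/n^\rho\to0$ in probability, uniformly in $t$. Hence $F\ge1-\eta-o(1)$, and $1-\eta$ is as close as we wish to $\Phi(\min\{u,\rho\})$.

In both cases, letting the parameters approach their limits sufficiently slowly with $n$ gives a single creature. ∎

## Appendix E. Mean Distance

*Proof of Theorem 2.2.* Suppose the creature exists. By (B.2), $U\le n^{w+o(1)}$, so $w\ge u_*$ by Theorem 2.1(a). If $\alpha+w<1$, choose $\rho$ with $\alpha<\rho<1-w$. Markov's inequality gives $F\to1$ for food of range $n^\rho$. But Theorem 2.1(c) gives $F\le\Phi(w)+o(1)$ with $\Phi(w)<1$, a contradiction.

Conversely, suppose the two inequalities hold. For small $\varepsilon>0$, put
$$v=\min\{w+\varepsilon,1-\varepsilon\},\qquad r=\min\{\alpha+\varepsilon,1-\varepsilon\}.$$
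Then $u_*<v\le r<1$ and $v+r>1$, so Proposition D.1 applies with $\eta=0$. Let $\varepsilon\to0$ slowly. ∎

*Proof of Corollary 2.3.* Taking $u=1$ in Theorem 2.2 gives $\alpha_*$. By (B.2), a distance optimal creature has $U\le n^{\alpha_*+o(1)}$. When $\mu\ge1/2$ we have $\alpha_*=u_*$, which proves (a).

When $\mu<1/2$ we have $u_*<\alpha_*=1/2$. Along any subsequence, the condition $\alpha+w\ge1$ forces $u\ge1/2$ if $\alpha=1/2$. It also forces $\alpha\ge1-u_*=1/(1+2\mu)$ if $u=u_*$. This proves (b). ∎

## Appendix F. Trajectory Information

*Proof of the upper bound in Theorem 2.4.* Use the windows of Appendix C with $v=r=\alpha+\varepsilon$. Lemmas C.1 and C.2 do not require $v<1$. Write $\mathbf D$ for the record of a window. Then
$$H(\mathbf D\mid\mathcal H_{t_0})\le H(S_{t_0}\mid\mathcal H_{t_0})+H(\mathbf D\mid\mathcal H_{t_0},S_{t_0}).$$
By (B.2), the first term averages over windows to at most $n^{\alpha+o(1)}=o(s)$.

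To bound the second term, first describe $a_s$ and whether $\mathcal E$ occurs. On $\mathcal E$ use Lemma C.2, and off it use the trivial count $(nN+1)^s$. This gives
$$H(\mathbf D\mid\mathcal H_{t_0},S_{t_0})\le\big(\mathbb E\,\psi(s,a_s)+o(s)\big)\log n .$$
Here $\psi(s,a_s)\le\beta vs+va_s/2$, and $\mathbb Ea_s$ averages to at most $s\Delta/n^r=o(s)$. Hence $R\le(\beta v+o(1))\log n$. Let $\varepsilon\downarrow0$. ∎

*Proof of the lower bound for uniform locations.* Take a window of length $s=\lfloor n/2\rfloor$. Condition on the source's starting point and on the set $\mathcal T$ of times at which it moves; this can only lower the entropy of the record. Let $S'$ be an independent walk with the same start and move times.

Let $P_{\mathcal T}$ be the probability that $S$ and $S'$ give the same record at the same random locations. By Jensen's inequality, the entropy of the record given the locations is at least $\mathbb E[-\log P_{\mathcal T}]$.

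Let $k_t$ be the number of rings in which $S_t$ and $S'_t$ differ. Each such ring makes a nonconstant contribution to $d(C_t,S_t)-d(C_t,S'_t)$. By (B.3), given the two walks, the records agree with probability at most
$$e^{O(n)}\prod_{t\le s}(1+k_t)^{-1/2}.$$

Split each time in $\mathcal T$ into a step of $S$ followed by a step of $S'$. If the walks currently differ in $k$ rings, a step raises $k$ by one unless it chooses one of those rings. The latter has probability $k/n$, and then $k$ stays fixed or falls by one.

Define the *height* of a step as the larger of the values of $k$ before and after it. Heights lie in $[1,n]$. Each downward step can be paired with its own earlier upward step of the same height. The unpaired upward steps have distinct heights, so the product of $\text{height}/n$ over them is at least $n!/n^n\ge e^{-n}$. A specified sequence of values of $k$ therefore has probability at most
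$$\prod_{\text{steps not upward}}\frac{\text{height}}n\;\le\; e^{n/2}\prod_{\text{all steps}}\Big(\frac{\text{height}}n\Big)^{1/2}\;\le\; e^{n/2}\prod_{t\in\mathcal T}\frac{k_t+2}n .$$

There are at most $3^{2s}$ such sequences. Put $y_t=\log(1+k_t)/\log(n+1)\in[0,1]$. Combining the estimates gives
$$-\log P_{\mathcal T}\ge\log n\cdot\min\sum_{t\le s}\Big[(1-y_t)\mathbf 1_{t\in\mathcal T}+\frac{y_t}2\Big]-O(n),$$
where the minimum is over the possible sequences.

Divide the window into blocks of length $\lceil\log n\rceil$, the last possibly shorter. Since $|k_{t+1}-k_t|\le2$, the value $y_t$ varies by $o(1)$ within a block. With probability $1-o(1)$, the absolute deviations of the blocks' move counts from their means sum to $o(s)$. On that event, replacing $\mathbf 1_{t\in\mathcal T}$ by $\mu$ changes the sum by $o(s)$, uniformly over the sequences.

Finally, $\mu(1-y)+y/2\ge\beta$ on $[0,1]$. Each window thus has entropy at least $(\beta-o(1))s\log n$, so $R\ge(\beta-o(1))\log n$. The upper bound with $\alpha=1$ gives equality. ∎
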